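# Lower Bounds and Exact Convergence Orders for Edge Element Approximations of Optimal Controls in Quasilinear Magnetostatics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast lowest order edge elements approximate an optimal control of the quasilinear magnetostatic equations under a quadratic growth condition. For quasi-uniform meshes, Yousept (2013) stated the order $\gamma/2$. Here $\gamma\in(1/2,1]$ is a regularity exponent of the polyhedral domains, equal to one in the convex case. We first show that the hypotheses of that theorem imply no order at all. For a comb-shaped core with infinitely many sheets, convergence can be arbitrarily slow although the optimal control, the optimal state, and the desired field are smooth. The second part concerns material laws of class $C^{1,\alpha}$, $0\le\alpha<1$, jointly in position and field, with the magnetic material separated from the boundary and the coil. For locally bounded desired fields we prove the order $\min\{\gamma,(1+\alpha)/2\}$. For $0<\alpha<2\gamma-1$ we construct a law whose error is exactly of order $h^{(1+\alpha)/2}$ on all sufficiently fine meshes with given quasi-uniformity constants. For $\alpha=0$, the bound $h^{1/2}$ cannot be improved by any prescribed vanishing factor.

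**Key words.** optimal control, quasilinear magnetostatics, edge elements, quadratic growth, lower bounds, sharp error estimates

**AMS subject classifications.** 49M25, 35Q60, 65N15, 65N30

## 1. Introduction

The reluctivity $\nu$ of a magnetic medium varies with the position and with the strength of the induction. Its dependence on the induction is usually known only from measurements, so it is desirable to assume little smoothness. We are interested in the price of this generality when optimal currents are computed. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary, and let the control region $\Omega_c$ be a simply connected Lipschitz polyhedron with $\overline{\Omega}_c\subset\Omega$. For $\kappa>0$ and $y_d\in L^2(\Omega)^3$, consider

$$\min\ J(y,u):=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\kappa2\int_{\Omega_c}|u|^2\,dx\tag{P}$$

over all divergence-free currents $u$ in $\Omega_c$ with zero normal trace, subject to

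$$\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=\chi_{\Omega_c}u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega.\tag{1.1}$$

Yousept [17] developed the optimality theory for (P) and proved convergence of its discretization by lowest order edge elements. Let $\bar u$ be an optimal control with state $\bar y$, let $\bar u_h\to\bar u$ be discrete optimal controls, and let $f$ be the reduced cost. Assume that

$$\operatorname{curl}\bar y\in H(\operatorname{curl})\tag{1.2}$$

and that, for some $c_0>0$,

$$f(u)\ge f(\bar u)+c_0\|u-\bar u\|_{L^2}^2\quad\text{for all feasible $u$ in an $L^2$-neighborhood of }\bar u.\tag{1.3}$$

Then [17, Theorem 5.8] asserts

$$\|\bar u-\bar u_h\|_{L^2}\le Ch^{\gamma/2}.\tag{1.4}$$

Here $\gamma=\frac12+\epsilon$ in the notation of [17], and $\gamma=1$ if both domains are convex. The interpolation error is $O(h^\gamma)$, so one might expect the square root in (1.4) to be an artifact of the proof. We obtain three results on this question.

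1. Under the hypotheses of [17], convergence can be arbitrarily slow (Theorem 4.1). Thus (1.4) is false as stated. It becomes true if (1.2) holds uniformly for all feasible controls near $\bar u$ (Remark 4.3).
2. After this correction, the square root cannot be removed. For a large class of moduli of continuity $\omega$, we construct a law whose first derivatives have modulus $C\omega$ and whose error is comparable to $\sqrt{h\,\omega(h)}$ (Theorem 5.2). One law serves for all sufficiently fine meshes with given quasi-uniformity constants.
3. For $C^{1,\alpha}$ laws, $0\le\alpha<1$, that are nonmagnetic near $\partial\Omega\cup\overline\Omega_c$, and for locally bounded $y_d$, condition (1.3) gives the error bound $C(h^\gamma+h^{(1+\alpha)/2})$ (Theorem 5.6). Hence $(1+\alpha)/2$ is the best exponent in this class whenever $\alpha<2\gamma-1$. For $\alpha=0$ it is $1/2$ in every geometry.

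The second result rests on the following mechanism. We design a material that raises the cost unless $|\operatorname{curl}y|/|\operatorname{curl}\bar y|$ lies in a prescribed closed set. This set contains the value $1$ and short intervals accumulating at $1$. A piecewise constant induction cannot keep the ratio inside an interval much shorter than $h$. The discrete problem therefore pays about $h\,\omega(h)$ near $\bar u$, and it prefers to move the control by about $\sqrt{h\,\omega(h)}$.

Let us comment on earlier work. Arbitrarily slow finite element convergence for linear equations with rough coefficients is due to Babuška and Osborn [3]. Theorem 4.1 uses this phenomenon, but hides it from the optimal state. Christof and Meyer [6] gave counterexamples to duality-type improvements for the obstacle problem. Error estimates based on quadratic growth also appear in [11]. For scalar quasilinear control problems whose coefficient depends on the state rather than on its gradient, we refer to [4, 7]. Later work related to (P) includes a posteriori estimates for linear materials [15], adaptive methods for the state equation [16], and ferromagnetic shielding [5]. We are not aware of an earlier lower bound for the discretization of (P).

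Section 2 collects notation and known estimates, and section 3 constructs problems with a prescribed solution. Section 4 proves the first result, and section 5 proves the other two. A local error estimate is proved in the appendix.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)^3$, and $\|\cdot\|_D$ for the $L^2$-norm over $D$. Controls are extended by zero. The vacuum reluctivity is normalized to $1$. We set $F(x,\xi)=\nu(x,|\xi|)\xi$ and abbreviate $F(\cdot,B(\cdot))$ by $F(B)$. The following standing hypothesis combines Assumptions 2.1, 3.4, and 4.1 of [17].

*Assumption 2.1.* The Carathéodory function $\nu$ satisfies $0<\underline\nu\le\nu\le1$ and $\nu(x,s)\to1$ as $s\to\infty$. The difference quotients of $s\mapsto\nu(x,s)s$ lie in a fixed interval $[\underline\nu,\overline\nu]$. The functions $\nu(x,\cdot)$ on $(0,\infty)$ and $F(x,\cdot)$ on $\mathbb R^3$ are continuously differentiable, and $\nabla_\xi F$ is bounded. Finally, $\nu=1$ for $x$ in a neighborhood of $\overline\Omega_c$.

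Then $F(x,\cdot)$ is uniformly Lipschitz continuous and strongly monotone, and $\nabla_\xi F$ is symmetric with $\nabla_\xi F\ge\underline\nu I$; see [17, Lemma 2.2, Proposition 3.7].

Fix $\varrho,\vartheta>0$. A *mesh* is a conforming tetrahedral triangulation of $\Omega$ that resolves $\Omega_c$ and satisfies $h_T\le\varrho\rho_T$ and $h\le\vartheta h_T$. Here $h_T$ is the diameter of the element $T$, $\rho_T$ is the diameter of its inscribed ball, and $h=\max h_T$. Positive constants $c,C$, and thresholds for "small $h$", depend on the mesh only through $\varrho$ and $\vartheta$.

Let $V_h\subset H_0(\operatorname{curl})$ and $U_h\subset H(\operatorname{curl};\Omega_c)$ be the lowest order Nédélec spaces of the first family. Let $\Theta_h\subset H^1_0(\Omega)$ and $\Theta_{c,h}\subset H^1(\Omega_c)$ be the continuous piecewise linear spaces. With orthogonality in $L^2$, put

$$Z=H_0(\operatorname{curl})\cap(\nabla H_0^1(\Omega))^\perp,\qquad Z_h=V_h\cap(\nabla\Theta_h)^\perp,$$
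$$U^{feas}=L^2(\Omega_c)^3\cap(\nabla H^1(\Omega_c))^\perp,\qquad U_h^{feas}=U_h\cap(\nabla\Theta_{c,h})^\perp .$$

For $u\in L^2(\Omega_c)^3$, the state $G(u)\in Z$ and its induction $B(u)=\operatorname{curl}G(u)$ are defined by

$$(F(B(u)),\operatorname{curl}v)=(u,v)\qquad\forall v\in Z.$$

Replacing $Z$ by $Z_h$ defines $G_h(u)$ and the piecewise constant field $B_h(u)$. For $u\in U^{feas}$, the state equation holds for all $v\in H_0(\operatorname{curl})$. For $u\in U^{feas}\cup U_h^{feas}$, the discrete equation holds for all $v\in V_h$.

Problem (P) is to minimize $f(u)=J(G(u),u)$ over $U^{feas}$. We denote by $\bar u_h$ any global minimizer of $f_h(u)=J(G_h(u),u)$ over $U_h^{feas}$, and we set $\bar y_h=G_h(\bar u_h)$ and $\bar B_h=B_h(\bar u_h)$. If (P) has a unique solution $\bar u$, then $\bar u_h\to\bar u$ by [17, Theorem 5.5].

Choose $\gamma\in(1/2,1]$ such that $H_0(\operatorname{curl})\cap H(\operatorname{div})$ and $H(\operatorname{curl})\cap H_0(\operatorname{div})$ embed into $H^\gamma(\Omega)^3$, and such that the second embedding also holds on $\Omega_c$. This is possible, with $\gamma=1$ for convex domains [2]. Both spaces also embed into $H^1_{loc}$. We use four known facts.

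**(F1)** On $Z$ and on $Z_h$ one has $\|v\|\le C\|\operatorname{curl}v\|$. The maps $G$ and $G_h$ are uniformly Lipschitz continuous from $L^2$ to $H(\operatorname{curl})$ [17, sections 3.1 and 5].

**(F2)** If $v\in H_0(\operatorname{curl})\cap H(\operatorname{div})$ and $\operatorname{curl}v\in H(\operatorname{curl})$, then the Nédélec interpolant satisfies
$$\|v-\mathcal N_hv\|_{H(\operatorname{curl})}\le Ch^\gamma\big(\|v\|_{H(\operatorname{div})}+\|\operatorname{curl}v\|_{H(\operatorname{curl})}\big).$$
This follows from the embeddings and [1, Proposition 5.6].

**(F3)** If $u\in U^{feas}$ and $B(u)\in H(\operatorname{curl})$, then for all $u'\in L^2(\Omega_c)^3$,
$$\|G(u)-G_h(u')\|_{H(\operatorname{curl})}\le C\big(h^\gamma\|B(u)\|_{H(\operatorname{curl})}+\|u-u'\|\big).$$
This follows from (F1), (F2), and quasi-optimality [17, Lemma 5.2].

**(F4)** Let $P$ and $P_c$ be the $L^2$-orthogonal projections onto $(\nabla H^1_0(\Omega))^\perp$ and $U^{feas}$, respectively. For $v_h\in Z_h$ and $u_h\in U_h^{feas}$,
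$$\|v_h-Pv_h\|\le Ch^\gamma\|\operatorname{curl}v_h\|,\qquad\|u_h-P_cu_h\|\le Ch^\gamma\|\operatorname{curl}u_h\|_{\Omega_c};$$
see [10, Lemma 4.5] and [17, Lemma 5.11].

These constants depend on $\nu$ only through $\underline\nu$ and $\overline\nu$.

Let $\pi_h$ be the $L^2(\Omega_c)$-projection onto $U_h$. It maps $U^{feas}$ into $U_h^{feas}$. Since restrictions of functions in $V_h$ belong to $U_h$, we have $G_h(\pi_hu)=G_h(u)$. Therefore

$$f_h(\bar u_h)\le f_h(\pi_hu)\le f_h(u)\qquad\forall u\in U^{feas}.\tag{2.1}$$

**Lemma 2.2.** *Let $\nu=1$ for $x$ outside a compact set $S\subset\Omega$. If $u\in U^{feas}$ and $B(u)\in H(\operatorname{curl})$, then for small $h$,*
$$\|B(u)-B_h(u)\|_S\le Ch\|B(u)\|_{H(\operatorname{curl})}.$$
*The constant is independent of $u$ and depends on $\nu$ only through $\underline\nu$, $\overline\nu$, and $S$.*

The proof is given in the appendix.

## 3. Problems with a prescribed solution

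### 3.1. A reference field

Both examples place the magnetic material in the cube provided by the next lemma.

**Lemma 3.1.** *There are a divergence-free $j\in C_0^\infty(\Omega_c)^3$, Cartesian coordinates, and $a,b_0>0$ with the following properties. The cube $K=[-3a,3a]^3$ lies in $\Omega\setminus\overline\Omega_c$. The induction $B^0$ generated by $j$ for $\nu\equiv1$ is smooth in $\Omega$, and*
$$B^0_2\ge b_0,\qquad\partial_1|B^0|\ge b_0\qquad\text{on }K.$$

*Proof.* Let $e$ be a unit vector, and let $0\le\phi\not\equiv0$ be smooth and supported in a closed ball $\mathcal O\subset\Omega_c$. Put $j=\operatorname{curl}(\phi e)$. Since $\operatorname{curl}B^0=j$ and $\operatorname{div}B^0=0$, the field $B^0$ is smooth in $\Omega$ and harmonic in the connected set $\Omega\setminus\mathcal O$.

Suppose that $|B^0|$ is constant on a ball in $\Omega\setminus\overline\Omega_c$. There $2|\nabla B^0|^2=\Delta|B^0|^2=0$, so $B^0$ is constant in $\Omega\setminus\mathcal O$ by analyticity. The boundary condition $B^0\cdot n=0$ forces this constant to vanish. Thus $B^0-\phi e$ is curl-free and compactly supported. Since $B^0\in\operatorname{curl}H_0(\operatorname{curl})$ has mean zero, we obtain the contradiction
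$$0=(\operatorname{curl}(B^0-\phi e),e\times x)=2(B^0-\phi e,e)=-2\int_\Omega\phi\,dx .$$

Hence $\nabla|B^0|^2\ne0$ at some point of $\Omega\setminus\overline\Omega_c$, which we take as the origin. For a generic orthonormal pair $e_1,e_2$, both $e_1\cdot\nabla|B^0|(0)$ and $e_2\cdot B^0(0)$ are nonzero. Change signs to make them positive, put $e_3=e_1\times e_2$, and choose $a,b_0$ small. ∎

We keep $j$, $B^0$, and $K$ fixed, and we write $K_0=[-a,a]^3$ and $b=|B^0|$.

### 3.2. An identity for the cost

Let $\nu=1$ outside $K$, and let $m:\Omega\to[1/2,1]$ be measurable with $m=1$ outside $K$. Define $z\in Z$ by

$$(m\operatorname{curl}z,\operatorname{curl}v)=(j,v)\qquad\forall v\in H_0(\operatorname{curl}).\tag{3.1}$$

In $\Omega\setminus K$ we have $-\Delta z=j$, so $z$ is smooth there. Fix $\zeta\in C_0^\infty(\Omega\setminus K)$ with $\zeta=1$ on $\Omega_c$. Given $\tau\in(0,1]$ and a divergence-free $\bar u\in C_0^\infty(\Omega_c)^3$, put $\bar y=G(\bar u)$, $\bar B=B(\bar u)$, and

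$$w=-\tau\zeta z-\kappa\bar u,\qquad p=\tau z+w,\qquad y_d=\bar y-\tau j-\operatorname{curl}\operatorname{curl}w.\tag{3.2}$$

Then $w\in C_0^\infty(\Omega\setminus K)^3$, and

$$p=-\kappa\bar u\ \text{ in }\Omega_c,\qquad(\bar y-y_d,v)=(m\operatorname{curl}p,\operatorname{curl}v)\quad\forall v\in H_0(\operatorname{curl}).\tag{3.3}$$

**Lemma 3.2.** *Let $\Psi(x,\xi)=m(x)\xi-F(x,\xi)$, and assume $\Psi(\bar B)=0$. For all $y\in H_0(\operatorname{curl})$ and $u\in L^2(\Omega_c)^3$,*

$$J(y,u)-f(\bar u)=\tfrac12\|y-\bar y\|^2+\tfrac\kappa2\|u-\bar u\|^2+\tau(\Psi(\operatorname{curl}y),\operatorname{curl}z)+R(y,u),\tag{3.4}$$

*where $R(y,u)=(F(\operatorname{curl}y),\operatorname{curl}p)-(u,p)$. Moreover, $R(G(u),u)=0$ for $u\in U^{feas}$.*

*Proof.* Expand $J$ at $(\bar y,\bar u)$. By (3.3), the linear terms equal
$$(m\operatorname{curl}y-m\bar B,\operatorname{curl}p)-(u-\bar u,p).$$
Since $m\bar B=F(\bar B)$, the terms containing $\bar B$ and $\bar u$ cancel by the state equation. Now write $m\operatorname{curl}y=\Psi(\operatorname{curl}y)+F(\operatorname{curl}y)$. The function $\Psi$ vanishes outside $K$, and $\operatorname{curl}p=\tau\operatorname{curl}z$ on $K$. This gives (3.4). The last assertion is the state equation. ∎

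In both examples, (3.4) will yield the global growth condition

$$f(u)\ge f(\bar u)+\tfrac\kappa4\|u-\bar u\|^2\qquad\forall u\in U^{feas}.\tag{3.5}$$

In particular, $\bar u$ will be the unique optimal control.

## 4. Arbitrarily slow convergence

The law in this section has the form considered in [17, Example 3.5].

**Theorem 4.1.** *Let $\mu:(0,1]\to(0,1]$ satisfy $\mu(h)\to0$ as $h\to0$. There are a domain $E\subset K$, a number $\theta\in(0,1/2]$, and a divergence-free $y_d\in C_0^\infty(\Omega)^3$ such that*
$$\nu(x,s)=1-\theta\chi_E(x)e^{-s^2}$$
*satisfies Assumption 2.1 and the following assertions hold.*

(i) *Problem* (P) *has a unique solution $\bar u\neq0$, and* (3.5) *holds. Both $\bar u$ and $\bar y$ belong to $C_0^\infty(\Omega_c)^3$. In particular,* (1.2) *and* (1.3) *are satisfied.*

(ii) *On every mesh with small $h$, every discrete optimal control satisfies*
$$\|\bar u-\bar u_h\|\ge\mu(h).$$

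We first define $E$. Put $\tilde\mu(h)=\max\{\mu(h),h\}^{1/2}$. For integers $k\ge0$ with $2^{-k}\le a$, let
$$q_k=\inf\{h^2:\ 0<h\le1,\ \tilde\mu(h)>2^{-k-1}\}.$$
These numbers are positive and nonincreasing in $k$. Divide each interval $(2^{-k-1},2^{-k})$ into finitely many cells of length at most $q_k$. Let $\mathcal I$ be the union of the open left halves of all cells, and set
$$E=\{x\in(0,a)\times(-3a,3a)^2:\ x_1\in\mathcal I\ \text{ or }\ x_3>2a\}.$$
This is an open connected comb. We use section 3.2 with $m=1-\theta\chi_E$.

**Lemma 4.2.** *For every sufficiently small $\theta>0$ there is $c>0$ such that*
$$\|\operatorname{curl}z-W\|^2\ge c\,\tilde\mu(h)$$
*for small $h$ and all piecewise constant vector fields $W$.*

*Proof.* In $(-2a,2a)^3$, the field $H=m\operatorname{curl}z$ is a gradient $\nabla\psi$, and $\operatorname{div}(m^{-1}\nabla\psi)=0$. There $m$ depends only on $x_1$. Difference quotients in $x_2$ show that $H_2$ is an $H^1_{loc}$ solution of the same equation. By the De Giorgi–Nash theorem [9, Theorem 8.24], $H_2$ is Hölder continuous on $K_0$, with exponent and norm bound independent of $\theta\le1/2$.

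From (3.1) we get $\|H-B^0\|\le C\theta$. Consequently $H_2\to B_2^0$ uniformly on $K_0$ as $\theta\to0$. Fix any $\theta$ so small that $H_2\ge b_0/2$ on $K_0$.

Let $T\subset K_0$ be an element. For small $h$, the oscillation of $H_2$ on $T$ is at most $\theta b_0/4$. The values of $(\operatorname{curl}z)_2=H_2/m$ on $T\cap E$ then exceed those on $T\setminus E$ by at least $\theta b_0/4$. Hence

$$\|\operatorname{curl}z-W\|_T^2\ge(\theta b_0/8)^2\min\{|T\cap E|,|T\setminus E|\}.\tag{4.1}$$

Choose $k$ with $2^{-k-1}<\tilde\mu(h)\le2^{-k}$. All cells in $(0,2^{-k})$ have length at most $q_k\le h^2$. Let $T$ lie in the slab $[0,2^{-k}]\times[-a,a]^2$. A line parallel to the $x_1$-axis meets $T$ in a segment, which covers at most two cells partially. By Fubini's theorem,
$$\big||T\cap E|-\tfrac12|T|\big|\le Ch^4\le\tfrac14|T|$$
for small $h$. Since $2^{-k}\ge h^{1/2}$, these elements fill at least half of the slab. Summing (4.1) over them proves the claim. ∎

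*Proof of Theorem 4.1.* Assumption 2.1 holds because $F$ is smooth in $\xi$ and $\partial_s(\nu s)\in[1-\theta,1+\theta]$. Take $\bar u=\operatorname{curl}\operatorname{curl}j\ne0$. Then $\bar y=j$, and $\bar B$ vanishes outside $\Omega_c$. Thus $\Psi(\bar B)=0$, and the field $y_d$ in (3.2) is smooth, compactly supported, and divergence-free.

*Step 1: Quadratic growth.* We have
$$|\Psi(x,\xi)|=\theta\chi_E(x)(1-e^{-|\xi|^2})|\xi|\le\chi_K(x)|\xi|^2.$$
Let $K'\supset K$ be an open cube in $\Omega\setminus\overline\Omega_c$, and let $B=B(u)$ with $u\in U^{feas}$. In $K'$ we can write $\nu(\cdot,|B|)B=\nabla\psi$. Then $\psi$ solves a scalar divergence form equation whose coefficient lies in $[1,(1-\theta)^{-1}]$.

Meyers' theorem [12] gives an interior $L^4$-bound for $\nabla\psi$ in terms of its $L^2$-norm, provided the ellipticity ratio is close enough to one. Fix $\theta$ so small that this bound and Lemma 4.2 both apply. Since $\bar B=0$ in $K'$,
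$$\|B\|_{L^4(K)}\le C\|B\|_{K'}\le C\|B-\bar B\|\le C\|u-\bar u\|.$$
It follows that $|(\Psi(B),\operatorname{curl}z)|\le C\|u-\bar u\|^2$, with $C$ independent of $\tau$. We fix $\tau$ so small that (3.4) gives (3.5). This proves (i).

*Step 2: The discrete optimality condition.* Put
$$M_h=\nabla_\xi F(\cdot,\bar B_h)=\nu(\cdot,|\bar B_h|)I+2\theta\chi_Ee^{-|\bar B_h|^2}\bar B_h\bar B_h^T.$$
Then $M_h$ is uniformly bounded, $M_h\ge mI$, and $M_h=I$ outside $K$. Let $z_h\in Z_h$ solve

$$(M_h\operatorname{curl}z_h,\operatorname{curl}v_h)=(j,v_h)\qquad\forall v_h\in V_h.\tag{4.2}$$

The fields $z_h$ are bounded in $H(\operatorname{curl})$, and $z_h=G_h'(\bar u_h)\pi_hj$. The derivative of $f_h$ at $\bar u_h$ in the direction $\pi_hj\in U_h^{feas}$ vanishes, that is,
$$(\bar y_h-y_d,z_h)+\kappa(\bar u_h,j)=0.$$
By (F3) and (3.2), this implies
$$\big|\tau(j,z_h)+(\operatorname{curl}w,\operatorname{curl}z_h)+\kappa(\bar u,j)\big|\le C(h^\gamma+\|\bar u-\bar u_h\|).$$
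Since $M_h=I$ on the support of $w$, testing (4.2) with $\mathcal N_hw$ and using (F2) gives
$$(\operatorname{curl}w,\operatorname{curl}z_h)=(j,w)+O(h^\gamma)=-\tau(j,z)-\kappa(\bar u,j)+O(h^\gamma).$$
Therefore

$$(j,z-z_h)\le C(h^\gamma+\|\bar u-\bar u_h\|).\tag{4.3}$$

*Step 3: The lower bound.* By (4.2), the inequality $M_h\ge mI$, and (3.1),
$$\begin{aligned}(j,z_h)&=2(j,z_h)-(M_h\operatorname{curl}z_h,\operatorname{curl}z_h)\\&\le2(j,z_h)-(m\operatorname{curl}z_h,\operatorname{curl}z_h)=(j,z)-\|\sqrt m\operatorname{curl}(z-z_h)\|^2.\end{aligned}$$
Lemma 4.2 and (4.3) now yield $\|\bar u-\bar u_h\|\ge c\tilde\mu(h)-Ch^\gamma$. Both $h^\gamma$ and $\mu(h)$ are $o(\tilde\mu(h))$, so (ii) follows. ∎

*Remark 4.3.* The example satisfies every hypothesis of [17, Theorem 5.8]. The step that fails there is estimate (5.39). It needs $\|G(P_c\bar u_h)-G_h(\bar u_h)\|\le Ch^\gamma$, whereas (1.2) gives regularity only for $G(\bar u)$. Suppose instead that $\|B(u)\|_{H(\operatorname{curl})}$ is bounded for all feasible $u$ near $\bar u$. Then (F3) and (F4) supply the missing estimate, and the argument of [17] proves (1.4). The optimality theory and the convergence theorem of [17] are not affected.

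## 5. Exact orders for differentiable materials

We now exclude spatial roughness. Let $\alpha\in[0,1)$.

*Assumption 5.1.* In addition to Assumption 2.1, $\nu=1$ for $x$ outside a compact set $S\subset\Omega\setminus\overline\Omega_c$. Moreover, $F\in C^1(\Omega\times\mathbb R^3)$ has bounded first derivatives. If $\alpha>0$, these derivatives are uniformly $\alpha$-Hölder continuous.

Such laws satisfy the uniform regularity condition of Remark 4.3, as Lemma 5.7 will show.

### 5.1. Lower bound

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Assume that

$$t^{-\beta}\omega(t)\ \text{ is nonincreasing for some }\beta\in(0,2\gamma-1).\tag{5.1}$$

Put $\delta(t)=\sqrt{t\,\omega(t)}$.

**Theorem 5.2.** *Let $\omega$ be as above. There are a reluctivity $\nu$ and a field $y_d\in L^2(\Omega)^3\cap C^\infty(\Omega)^3$ with the following properties.*

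(i) *Assumption 5.1 holds with $\alpha=0$, and the first derivatives of $F$ have modulus of continuity $C\omega$.*

(ii) *Problem* (P) *has a unique solution $\bar u$. It belongs to $C_0^\infty(\Omega_c)^3$ and satisfies* (1.2) *and* (3.5).

(iii) *On every mesh with small $h$, every discrete optimal control satisfies*
$$c\,\delta(h)\le\|\bar u-\bar u_h\|\le C\delta(h),\qquad c\,\delta(h)\le\|\bar B-\bar B_h\|\le C\delta(h).$$

*The data may depend on $\varrho$ and $\vartheta$, but not otherwise on the meshes.*

We construct the law and prove two lemmas before proving the theorem. By (5.1), $\omega(t)/t$ is nonincreasing, so $\omega$ is subadditive. Also $\omega(h)\ge h^\beta$ for $h\le1$. For $L\ge1$ we obtain

$$h^\gamma=o(\delta(h)),\qquad\delta(Lh)\le L\delta(h),\qquad\delta(r)^2\le L^{\beta-1}\frac{r^2}{h^2}\,\delta(h)^2\quad\text{if }r\ge Lh.\tag{5.2}$$

Let $\lambda\in(0,1]$ be a parameter, to be fixed last. Until then, the constants $c,C$ are independent of $\lambda$, whereas the threshold for $h$ may depend on it.

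Put $d_k=2^{-k}$, and define $\ell_k>0$ by $\lambda\delta(\ell_k)=d_k$. Since $\ell_k/d_k\to0$, there is $k_0\ge2$ with $\ell_k\le d_k/4$ for $k\ge k_0$. Consider the closed set
$$A=\{0\}\cup\{t:|t|\ge\tfrac12\}\cup\bigcup_{k\ge k_0}[d_k-\ell_k,d_k+\ell_k].$$
Set $g=0$ on $A$. On each component $(t_-,t_+)$ of $\mathbb R\setminus A$, set
$$g(t)=\int_0^{\rho(t)}\omega(r)\,dr,\qquad\rho(t)=\frac{(t-t_-)(t_+-t)}{t_+-t_-}.$$
With $d=\operatorname{dist}(t,A)$ we have $d/2\le\rho(t)\le d$, and $\omega(r)\ge r\omega(d)/d$ for $r\le d$. Hence

$$\tfrac18\,\delta(\operatorname{dist}(t,A))^2\le g(t)\le\delta(\operatorname{dist}(t,A))^2.\tag{5.3}$$

In particular, $g$ is differentiable on $\mathbb R$, with $|g'(t)|\le\omega(\operatorname{dist}(t,A))\le1$ and $0\le g\le1/4$.

On a component of length $l$ we have $|\rho'|\le1$ and $|\rho''|=2/l$. For $t,t'$ in this component it follows that
$$|g'(t)-g'(t')|\le\omega(|t-t'|)+2\omega(l)|t-t'|/l\le3\omega(|t-t'|).$$
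If the closed interval between $t$ and $t'$ meets $A$, the same bound follows from $|g'|\le\omega(\operatorname{dist}(\cdot,A))$.

Choose a smooth $\phi$ supported in the interior of $K$, with $0\le\phi\le1$ and $\phi=1$ on $K_0$. Define

$$\nu(x,s)=1-\frac14\,\phi(x)\,g\Big(\frac{s}{b(x)}-1\Big).\tag{5.4}$$

Then $15/16\le\nu\le1$ and $1/2\le\partial_s(\nu s)\le3/2$, independently of $\lambda$. The function $F(x,\xi)-\xi$ is supported in the compact set where $x\in\operatorname{supp}\phi$ and $b/2\le|\xi|\le3b/2$. Near this set, $|\xi|/b(x)$ is smooth. This proves part (i) of the theorem.

We use section 3.2 with $m=1$ and $\bar u=j$, so that $\operatorname{curl}z=B^0$. Since $g$ vanishes on $A$,

$$G((1+t)j)=(1+t)z\qquad\forall t\in A\cap[0,\tfrac12].\tag{5.5}$$

In particular, $\bar B=B^0\in H(\operatorname{curl})$ and $\Psi(\bar B)=0$. The field $y_d$ in (3.2) is smooth in $\Omega$. For a vector field $W$, define
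$$\Lambda(W)=\int_K\phi\;g\Big(\frac{|W|}{b}-1\Big)\,dx\ge0 .$$
The first lemma shows that $\Lambda$ acts as a penalty in the cost.

**Lemma 5.3.** *There is $\tau\in(0,1]$, independent of $\lambda$, such that* (3.5) *holds and*

$$\|\bar u_h-\bar u\|^2+\Lambda(\bar B_h)\le C\big(\|u-\bar u\|^2+\Lambda(B_h(u))+h^{2\gamma}\big)\qquad\forall u\in U^{feas}.\tag{5.6}$$

*Proof.* We have $\Psi(W)=\frac14\phi\,g(|W|/b-1)W$ and $W\cdot\bar B\ge\frac12b^2-\frac12|W-\bar B|^2$. Wherever $\Psi(W)\ne0$, we also have $W\cdot\bar B\le\frac32b^2$. Thus

$$c\Lambda(W)-\|W-\bar B\|^2\le(\Psi(W),\operatorname{curl}z)\le C\Lambda(W).\tag{5.7}$$

Together with (3.4) and (F1), this gives (3.5) for small $\tau$.

Now let $u\in U^{feas}\cup U_h^{feas}$. By (F3),
$$\|G_h(u)-\bar y\|_{H(\operatorname{curl})}\le C(h^\gamma+\|u-\bar u\|).$$
The field $p$ satisfies the hypotheses of (F2), uniformly in $\tau$. The discrete equation for $u$ and the continuous equation for $\bar u$ yield
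$$R(G_h(u),u)=\big(F(B_h(u))-F(\bar B),\operatorname{curl}(p-\mathcal N_hp)\big)-(u-\bar u,p-\mathcal N_hp).$$
Consequently $|R(G_h(u),u)|\le\frac\kappa8\|u-\bar u\|^2+Ch^{2\gamma}$. Insert this bound and (5.7) into (3.4), and fix $\tau$ sufficiently small. We obtain
$$\tfrac\kappa4\|u-\bar u\|^2+c\Lambda(B_h(u))-Ch^{2\gamma}\le f_h(u)-f(\bar u)\le C\big(\|u-\bar u\|^2+\Lambda(B_h(u))+h^{2\gamma}\big).$$
Apply the left inequality to $\bar u_h$ and the right one to $u\in U^{feas}$. Then (2.1) gives (5.6). ∎

The second lemma shows that no piecewise constant field close to $\bar B$ can avoid the penalty.

**Lemma 5.4.** *There is $c_*>0$, independent of $\lambda$, and for each $\lambda$ there is $c_\lambda>0$, such that for small $h$ every piecewise constant vector field $W$ satisfies*
$$\|W-\bar B\|_K\le c_\lambda\delta(h)\quad\Longrightarrow\quad\Lambda(W)\ge c_*\delta(h)^2.$$

*Proof.* Put $t(x)=|W(x)|/b(x)-1$, so that $\|t\|_K\le c_\lambda\delta(h)/b_0$. Let $K_h$ be the union of the interiors of the elements contained in $K_0$. For small $h$ we have $|K_h|\ge\frac34|K_0|$. With $\Sigma=\{0\}\cup\{d_k:k\ge0\}$ and $\eta\in(0,1)$, define
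$$E_1=\{x\in K_h:\ |t(x)|>\tfrac12\lambda\delta(\eta h)\},\qquad E_2=\{x\in K_h\setminus E_1:\ \operatorname{dist}(t(x),\Sigma)\le2\eta h\}.$$

Let the interior of an element $T$ meet $E_2$. Then $|t|\le1/2$ somewhere in $T$, so the constant $|W|$ on $T$ lies in $[c,C]$. By Lemma 3.1, $|\nabla t|\le C$ and $-\partial_1t\ge c$ in $T$. Therefore $t(T)$ is an interval of length at most $Ch$. Integration along lines parallel to the $x_1$-axis gives
$$|E_2\cap T|\le Ch^2\,\big|\{r\in t(T):\operatorname{dist}(r,\Sigma)\le2\eta h\}\big|.$$

The points of $\Sigma$ in $[0,\sqrt\eta\,h]$ contribute at most $(\sqrt\eta+4\eta)h$ to the last measure. The remaining points are at least $\sqrt\eta\,h$ apart. At most $C/\sqrt\eta$ of them contribute, each by at most $4\eta h$. Hence
$$|E_2\cap T|\le C\sqrt\eta\,h^3\le C\sqrt\eta\,|T|.$$
We fix $\eta$, independently of $\lambda$, such that $|E_2|\le|K_0|/8$.

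Since $\delta(\eta h)\ge\eta\delta(h)$, Chebyshev's inequality gives $|E_1|\le4c_\lambda^2/(b_0\lambda\eta)^2$. We choose $c_\lambda$ such that this is at most $|K_0|/8$.

The set $K_h\setminus(E_1\cup E_2)$ now has measure at least $|K_0|/2$. We claim that $\operatorname{dist}(t(x),A)\ge\eta h$ on it. This is clear for the point $0$ and, for small $h$, for the set $\{|t|\ge1/2\}$. For the interval around $d_k$ there are two cases.

- If $\ell_k\le\eta h$, the distance is at least $2\eta h-\ell_k\ge\eta h$, because $x\notin E_2$.
- If $\ell_k>\eta h$, then $d_k>\lambda\delta(\eta h)\ge2|t(x)|$. The distance is at least $d_k/2-\ell_k\ge\ell_k>\eta h$.

By (5.3), $g(t(x))\ge\eta^2\delta(h)^2/8$ on this set. The lemma follows with $c_*=\eta^2|K_0|/16$. ∎

*Proof of Theorem 5.2.* Parts (i) and (ii) have been shown. For $t\in A\cap[0,1/2]$, put
$$u_t=(1+t)j,\qquad e_t=\frac{|B_h(u_t)|}{b}-1-t.$$
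By (5.5) and Lemma 2.2,

$$\|e_t\|_K\le b_0^{-1}\|B_h(u_t)-B(u_t)\|_K\le Ch.\tag{5.8}$$

For $t=0$, (5.2) and (5.3) give $g(e_0)\le(1+e_0^2/h^2)\delta(h)^2$. Hence $\Lambda(B_h(\bar u))\le C\delta(h)^2$. Both upper bounds in (iii) now follow from (5.6) and (F3).

For the lower bounds, let $L=\lambda^{-1/2}$. For small $h$ there is $k\ge k_0$ with
$$\lambda\delta(Lh)\le d_k<2\lambda\delta(Lh).$$
Then $\ell_k\ge Lh$, and (5.2) gives $d_k^2\le4\lambda\delta(h)^2$. Take $t=d_k$. Where $|e_t|\le Lh$, we have $g(t+e_t)=0$. Elsewhere, (5.3) and (5.2) give
$$g(t+e_t)\le\delta(|e_t|)^2\le L^{\beta-1}\frac{e_t^2}{h^2}\,\delta(h)^2.$$
By (5.8), $\Lambda(B_h(u_t))\le C\lambda^{(1-\beta)/2}\delta(h)^2$. Using $u=u_t$ in (5.6), we arrive at
$$\Lambda(\bar B_h)\le C\big(\lambda+\lambda^{(1-\beta)/2}\big)\delta(h)^2+Ch^{2\gamma}.$$

Now fix $\lambda$ such that the coefficient of $\delta(h)^2$ is at most $c_*/2$. Then $\Lambda(\bar B_h)<c_*\delta(h)^2$ for small $h$. Lemma 5.4 and (F3) imply
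$$c_\lambda\delta(h)<\|\bar B_h-\bar B\|\le C(h^\gamma+\|\bar u_h-\bar u\|).$$
Since $h^\gamma=o(\delta(h))$, the proof is complete. ∎

In this example $F(\bar B)=\bar B$ and $\nabla_\xi F(\cdot,\bar B)=I$. The optimal control, state, and adjoint state are therefore those of the vacuum problem with the same $y_d$. The loss of accuracy is not caused by their regularity.

**Corollary 5.5.** (a) *Let $0<\alpha<2\gamma-1$. There is a problem satisfying Assumption 5.1 and* (3.5), *with $y_d$ smooth in $\Omega$, such that for small $h$,*
$$ch^{(1+\alpha)/2}\le\|\bar u-\bar u_h\|\le Ch^{(1+\alpha)/2}.$$

(b) *Let $\mu$ be as in Theorem 4.1. There is such a problem with $\alpha=0$ for which $\|\bar u-\bar u_h\|\ge\mu(h)h^{1/2}$ for small $h$.*

*Proof.* For (a), take $\omega(t)=t^\alpha$. For (b), fix $\beta\in(0,2\gamma-1)$ and take
$$\omega(t)=\sup_{0<r\le1}\ \max\{\mu(r),r\}\,\min\{1,(t/r)^\beta\}.$$
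This function is nondecreasing and satisfies (5.1), so it is continuous on $(0,\infty)$. Moreover, $\omega(0+)=0$, $\omega(1)=1$, and $\omega\ge\mu$ on $(0,1]$. The error is therefore at least $c\sqrt{h\mu(h)}$, which exceeds $\mu(h)h^{1/2}$ for small $h$. ∎

### 5.2. Matching error estimate

It remains to show that the examples of Corollary 5.5 are the worst in their classes.

**Theorem 5.6.** *Let Assumption 5.1 hold with $\alpha\in[0,1)$. If $\alpha>0$, let $y_d$ also be locally bounded in $\Omega$. Let $\bar u$ be an optimal control satisfying* (1.3), *and let $\bar u_h\to\bar u$ in $L^2$. Then for small $h$,*
$$\|\bar u-\bar u_h\|\le C\big(h^\gamma+h^{(1+\alpha)/2}\big).$$

The proof uses two lemmas. In both, the hypotheses on $\nu$ and $y_d$ are in force, $u$ ranges over a bounded subset of $U^{feas}$, and all bounds are uniform in $u$. Write $y=G(u)$, $B=B(u)$, and $M=\nabla_\xi F(\cdot,B)$. From now on, $p\in Z$ denotes the adjoint state:

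$$(M\operatorname{curl}p,\operatorname{curl}v)=(y-Py_d,v)\qquad\forall v\in H_0(\operatorname{curl}).\tag{5.9}$$

It is bounded in $H(\operatorname{curl})$ by (F1).

**Lemma 5.7.** *We have $\|B\|_{H(\operatorname{curl})}\le C$. If $\alpha>0$, then $p$ is bounded in $C^{1,\alpha}$ on compact subsets of $\Omega\setminus\overline\Omega_c$.*

*Proof.* Let $\mathcal B(x,\cdot)$ be the inverse of $F(x,\cdot)$. By the implicit function theorem, $\mathcal B$ has the same smoothness as $F$, its first derivatives are bounded, and $\nabla_\xi\mathcal B$ is uniformly positive definite.

In a ball in $\Omega\setminus\overline\Omega_c$ we have $F(B)=\nabla\psi$ and $\operatorname{div}\mathcal B(x,\nabla\psi)=0$. Difference quotients give $\psi\in H^2_{loc}$, and hence $B\in H^1_{loc}$ there. Since $\operatorname{curl}B=u$ in $\Omega\setminus S$, the first assertion follows.

Let $\alpha>0$. Each derivative $\partial_i\psi$ solves
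$$\operatorname{div}\big(\nabla_\xi\mathcal B(x,\nabla\psi)\nabla\partial_i\psi+\partial_{x_i}\mathcal B(x,\nabla\psi)\big)=0.$$
By [9, Theorem 8.24], $\nabla\psi$ is locally Hölder continuous, and so are the coefficients and data of this equation. The interior Schauder estimate for weak solutions [9, section 8.11] then gives $\nabla\psi\in C^1$. Thus $B$ is locally Lipschitz continuous, and $M\in C^{0,\alpha}_{loc}(\Omega\setminus\overline\Omega_c)$.

Since $-\Delta y=\operatorname{curl}B\in L^2$, the state is locally bounded. Furthermore, $Py_d=y_d-\nabla\varphi$ with $\Delta\varphi=\operatorname{div}y_d$. By the Calderón–Zygmund estimate, the divergence-free field $y-Py_d$ lies in $L^q_{loc}$ for every $q<\infty$. On an interior ball it is therefore the curl of a field $H\in W^{1,q}$ [8], and $H\in C^{0,\alpha}$ for large $q$.

By (5.9), $M\operatorname{curl}p=H+\nabla\psi'$ on this ball, where $\operatorname{div}(M^{-1}(H+\nabla\psi'))=0$. The Schauder estimate gives $\operatorname{curl}p\in C^{0,\alpha}_{loc}(\Omega\setminus\overline\Omega_c)$. Applying it once more, to $-\Delta p=\operatorname{curl}(\operatorname{curl}p)$, proves the second assertion. ∎

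**Lemma 5.8.** *Let $\tilde f_h(u)=J(PG_h(u),u)$. Then for small $h$,*
$$|\tilde f_h(u)-f(u)|\le C(h^{2\gamma}+h^{1+\alpha}).$$

*Proof.* Choose $\zeta\in C_0^\infty(\Omega\setminus\overline\Omega_c)$ with $\zeta=1$ near $S$, and let $S'\subset\Omega$ be a compact neighborhood of its support. Put $e=B_h(u)-B$. By Lemma 5.7, (F3), and Lemma 2.2,
$$\|e\|\le Ch^\gamma,\qquad\|e\|_{S'}\le Ch.$$
The field $PG_h(u)-y$ belongs to $Z$ and has curl $e$. Hence (5.9) and (F1) give
$$\tilde f_h(u)-f(u)=(Me,\operatorname{curl}p)+O(h^{2\gamma}).$$

Let $D=F(B+e)-F(B)$. Then $|D|\le C|e|$, and $D$ is orthogonal to $\operatorname{curl}V_h$. Moreover, $|D-Me|\le C\chi_S|e|^{1+\alpha}$, so that
$$|(D-Me,\operatorname{curl}p)|\le Ch^{1+\alpha}.$$
Here we used the Cauchy–Schwarz inequality if $\alpha=0$, and the bound for $\operatorname{curl}p$ in $L^\infty(S)$ if $\alpha>0$.

It remains to estimate $(D,\operatorname{curl}p)$. We have $\operatorname{curl}\operatorname{curl}p=y-Py_d$ in $\Omega\setminus S$, and $p\in H^1_{loc}$. Thus $(1-\zeta)p$ satisfies the hypotheses of (F2). Subtracting its interpolant yields
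$$|(D,\operatorname{curl}((1-\zeta)p))|\le Ch^{2\gamma}.$$

If $\alpha=0$, then $|(D,\operatorname{curl}(\zeta p))|\le C\|e\|_{S'}\le Ch$. If $\alpha>0$, we subtract $\mathcal N_h(\zeta p)$, which is supported in $S'$ for small $h$. Its curl is the Raviart–Thomas interpolant of $\operatorname{curl}(\zeta p)\in C^{0,\alpha}$. That interpolant is elementwise stable in the maximum norm and preserves constants, so its error is $O(h^\alpha)$. Hence $|(D,\operatorname{curl}(\zeta p))|\le Ch^{1+\alpha}$. ∎

*Proof of Theorem 5.6.* By [17, (5.19)], $\bar u_h$ is bounded in $H(\operatorname{curl};\Omega_c)$. Put $u^h=P_c\bar u_h$ and $\sigma_h=\bar u_h-u^h$. By (F4), $\|\sigma_h\|\le Ch^\gamma$. The field $\sigma_h$ is orthogonal both to $U^{feas}$ and to $\nabla\Theta_{c,h}$.

For $v_h\in V_h$, write $v_h|_{\Omega_c}=q_h+\nabla\eta_h$ with $q_h\in U_h^{feas}$ and $\eta_h\in\Theta_{c,h}$. Using (F4) again, we get
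$$|(\sigma_h,v_h)|=|(\sigma_h,q_h-P_cq_h)|\le Ch^{2\gamma}\|\operatorname{curl}v_h\|.$$
Strong monotonicity gives $\|G_h(\bar u_h)-G_h(u^h)\|\le Ch^{2\gamma}$. Since $\|u^h\|\le\|\bar u_h\|$, it follows from (2.1) that

$$f_h(u^h)\le f_h(\bar u_h)+Ch^{2\gamma}\le f_h(\bar u)+Ch^{2\gamma}.\tag{5.10}$$

Next, orthogonality gives
$$f_h(u)-\tilde f_h(u)=\tfrac12\|(I-P)G_h(u)\|^2-((I-P)G_h(u),y_d).$$
We apply (F4) to $G_h(u^h)$, to $G_h(\bar u)$, and to their difference. Together with (F1) and (5.10), this yields
$$\tilde f_h(u^h)-\tilde f_h(\bar u)\le Ch^{2\gamma}+Ch^\gamma\|u^h-\bar u\|.$$

Since $u^h\in U^{feas}$ and $u^h\to\bar u$, condition (1.3) applies for small $h$. With Lemma 5.8 we conclude that
$$c_0\|u^h-\bar u\|^2\le f(u^h)-f(\bar u)\le C(h^{2\gamma}+h^{1+\alpha})+Ch^\gamma\|u^h-\bar u\|.$$
Young's inequality and the bound for $\sigma_h$ finish the proof. ∎

*Remark 5.9.* For convex $\Omega$ and $\Omega_c$, Corollary 5.5 and Theorem 5.6 show that $(1+\alpha)/2$ is the best exponent for every $\alpha\in[0,1)$. For nonconvex domains and $\alpha\ge2\gamma-1$, Theorem 5.6 reaches the interpolation order $\gamma$, and we prove no lower bound there. Our examples use either infinitely many sheets or a position-dependent law. They do not decide the order for finitely many homogeneous polyhedral materials, or under second-order conditions stronger than quadratic growth.

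## Appendix

*Proof of Lemma 2.2.* We adapt the localization technique of Nitsche and Schatz [14]. Write $B=B(u)$, and let $\Pi_h$ be the $L^2$-projection onto $\operatorname{curl}V_h$. Put $e=B-\Pi_hB$ and $e_h=B_h(u)-\Pi_hB$. Monotonicity, Galerkin orthogonality, and $(e,e_h)=0$ give
$$\underline\nu\|e_h\|^2\le(F(B)-F(\Pi_hB)-e,\,e_h)\le C\|e\|_S\|e_h\|,$$
because the first factor in the inner product vanishes outside $S$. It therefore suffices to prove $\|e\|_S\le Ch\|B\|_{H(\operatorname{curl})}$. This estimate is linear in $B$, so we may assume $\|B\|_{H(\operatorname{curl})}=1$. By (F2), $\|e\|\le Ch^\gamma$.

Write $e=\operatorname{curl}v$ with $v\in Z$, and let $q\in Z$ solve $\operatorname{curl}\operatorname{curl}q=v$. By (F2),
$$\|v\|^2=(e,\operatorname{curl}(q-\mathcal N_hq))\le Ch^{2\gamma}\|v\|.$$
Since $2\gamma>1$, we get $\|v\|\le Ch$.

Choose an open set $D$ with $S\subset D$ and $\overline D\subset\Omega$, and choose $\zeta\in C_0^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ on $S$. For small $h$, every element meeting $\operatorname{supp}\zeta$ lies in $D$. Interior regularity gives $\|B\|_{H^1(D)}\le C$ and $\|v\|_{H^1(D)}\le C\|e\|$. Set
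$$W=\operatorname{curl}(\zeta^2v)=\zeta^2e+2\zeta\nabla\zeta\times v.$$
On each such element $T$ we have $\nabla e=\nabla B$, and therefore
$$|W|_{H^1(T)}\le C\big(\|\zeta\|_{L^\infty(T)}|B|_{H^1(T)}+\|v\|_{H^1(T)}\big).$$

Since $\zeta^2v\in H_0^1$ and $W\in L^6$, the interpolant $\mathcal N_h(\zeta^2v)\in V_h$ is well defined. Its curl $W_h$ is the Raviart–Thomas interpolant of $W$, and $\|W-W_h\|_T\le Ch|W|_{H^1(T)}$; see [2, Lemma 4.7] and [13, Chapter 5]. We also have $(e,W_h)=0$ and
$$\|\zeta\|_{L^\infty(T)}\|e\|_T\le\|\zeta e\|_T+Ch\|e\|_T.$$
Summing over the elements, we obtain
$$\begin{aligned}\|\zeta e\|^2&=(e,W-W_h)-2(\zeta e,\nabla\zeta\times v)\\&\le Ch(\|\zeta e\|+h\|e\|)+Ch\|e\|^2+C\|\zeta e\|\,\|v\|\le Ch\|\zeta e\|+Ch^2.\end{aligned}$$
Hence $\|e\|_S\le\|\zeta e\|\le Ch$. ∎
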